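# Kernel Functions without the Barrier Property for Primal-Dual Interior-Point Algorithms in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel functions for large-update primal-dual interior-point methods are normally required to tend to infinity at zero. We ask whether this barrier property is what makes the methods polynomial. We consider fixed kernel functions $\psi$ with nonincreasing second derivative and finite barrier degree, a fixed barrier update parameter, and a threshold between $1$ and a small multiple of $n$. The step size is found by Armijo backtracking from a fixed fraction of the maximal step. In this setting the method has a polynomial iteration bound if and only if $|\psi'(t)|\ge t^{-q}$ near zero for some $q>0$. Consequently the barrier property is neither necessary nor sufficient. The kernel functions with $\psi'(t)=t-t^{-q}$, $0<q<1$, are finite at zero but give polynomial methods. On the other hand, there is a smooth kernel function with the barrier property for which one barrier update takes $2^{\Omega(n^{1/8})}$ iterations, for infinitely many $n$. If $\psi'$ is bounded near zero, as for $(t-1)^2$, then one update can take $2^{\Omega(\sqrt n)}$ iterations, also with exact line search.

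**Keywords:** Linear optimization, interior-point method, kernel function, large-update method, line search, lower bound.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Kernel functions entered the theory of interior-point methods (IPMs) for linear optimization (LO) through the work of Peng, Roos and Terlaky [13]. A univariate convex function $\psi$, minimal at $1$, yields both a search direction and a merit function $\Psi$. Bai, El Ghami and Roos [3] introduced the class of *eligible* kernel functions and reduced the analysis of the resulting methods to a short computation. For $\psi'(t)=t-t^{-q}$ with $q>1$, for instance, a large barrier update costs $O(qn^{(q+1)/(2q)})$ inner iterations.

Eligible kernel functions have the *barrier property*, $\psi(t)\to\infty$ as $t\downarrow0$, and they are *exponentially convex*. The algorithm needs neither property for its definition: as observed in [3], any strictly convex $\Psi$ that is minimal at the all-one vector determines a method. This raises the question which of these methods are polynomial, and whether the barrier property has anything to do with it.

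The closest earlier results concern kernel functions that are finite at zero [2, 9]. There a parameter of the kernel grows with the dimension, so that the relevant level sets of $\Psi$ stay inside a region where exponential convexity holds. Directions without a barrier also occur in Darvay's method [6], which corresponds to $(t-1)^2$, and in [7, 10, 11, 12]. Those algorithms take short steps or enforce a neighborhood of the central path explicitly. As far as we know, no polynomial bound is available for a large-update method that relies on a line search on a fixed kernel function with $\psi(0)<\infty$. The difficulty is that a bound on $\Psi$ then gives no lower bound on the complementarity products.

We answer the question for backtracking line search, within the class of kernel functions that have a nonincreasing second derivative and finite barrier degree. The barrier update parameter is fixed, and the threshold is at most a small multiple of $n$. The method is polynomial exactly when $|\psi'(t)|$ grows at least like a power of $1/t$ as $t\downarrow0$. For $\psi'(t)=t-t^{-q}$, the exponent $(q+1)/(2q)$ remains valid for all $q>0$, up to a loss that is arbitrarily small if the Armijo constant is close to $1$. The true exponent is of order $1/q$ as $q\downarrow 0$.

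For the upper bound we follow, for every $k$, the contribution to $\Psi$ of the $k$ smallest coordinates. For the lower bound we construct problems on which a single barrier update is slow. Earlier lower bounds are of a different kind. The bound of Todd and Ye [14] for a constant reduction of the duality gap has order $n^{1/3}$. The exponential bound of Allamigeon et al. [1] concerns polynomial methods, and therefore needs an enormous reduction of the gap. Our construction borrows two known devices: repeated folding by absolute values, as in [4], and steering by many identical constraints, as in [8]. It is written in the variables of the absolute value form of a complementarity problem [5].

Section 2 describes the algorithm and the class of kernel functions. Section 3 bounds the gradient of $\Psi$ along the iterates, and Section 4 presents the hard problems. The iteration bounds and the characterization follow in Section 5. They are applied to specific kernel functions in Section 6, and Section 7 lists some open questions.

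Products, quotients and functions of vectors are taken coordinatewise. The all-one vector is $\mathrm e$, and $\|\cdot\|$ is the Euclidean norm. Data are real and arithmetic is exact. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\psi$ and on the parameters $\theta,\gamma,\sigma$ introduced below.

## 2 Preliminaries

### 2.1 The generic algorithm

Consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ has $n$ columns and full row rank. As in [3], $x=s=\mathrm e$ is assumed to be feasible. For $\mu>0$ put
$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=-\psi',\qquad G=\|\nabla\Psi(v)\|.$$
The search direction is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu\, v\,g(v).\tag{1}$$

The algorithm starts at $x=s=\mathrm e$, $\mu=1$. An *outer iteration* multiplies $\mu$ by $1-\theta$, and hence $v$ by $\beta=(1-\theta)^{-1/2}$. It then takes damped steps along (1), the *inner iterations*, until $\Psi(v)\le\tau$. The algorithm stops when $n\mu<\varepsilon$. We fix $\theta\in(0,1)$, take $n$ large, and assume that the threshold $\tau=\tau_n$ satisfies
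$$1\le\tau\le\tfrac12 n\psi(\beta).\tag{2}$$
The second inequality ensures that the first update leaves the neighborhood $\Psi\le\tau$.

Let $K(n)$ be the supremum of the number of inner iterations in one outer iteration, over all problems with $n$ variables. An outer iteration that is never completed counts as infinitely long. The total number of inner iterations is $O(K(n)\log\frac n\varepsilon)$.

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, with sum $g(v)$. Let $\alpha_{\max}\le\infty$ be the largest feasible step size. A step of size $\alpha\le\alpha_{\max}$ replaces $v$ by $v(\alpha)$, where
$$v(\alpha)^2=(v+\alpha d_x)(v+\alpha d_s)=\left(v+\tfrac\alpha2 g(v)\right)^2-\tfrac{\alpha^2}4(d_x-d_s)^2.\tag{3}$$
Thus $v_i(\alpha)$ is a geometric mean of two affine functions. It is concave, has derivative $g(v_i)/2$ at zero, and lies between the two factors. Therefore
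$$v_i'(\alpha)\le\tfrac12g(v_i),\qquad \|v(\alpha)-v\|\le\alpha G.\tag{4}$$

### 2.2 Conditions on the kernel function

We call $\psi\in C^2(0,\infty)$ *admissible* if, for some constant $Q$,
$$\psi(1)=\psi'(1)=0,\tag{5-a}$$
$$\psi''\text{ is positive and nonincreasing},\tag{5-b}$$
$$t\psi''(t)\le Q\,(1+|\psi'(t)|),\qquad 0<t\le1.\tag{5-c}$$
All eligible kernel functions satisfy (5-a) and (5-b). Condition (5-c) is what we mean by *finite barrier degree*. It holds for five of the seven examples in [3], the exceptions being the two with exponential barrier terms. Integrating it gives
$$1+g(\lambda t)\le\lambda^{-Q}(1+g(t)),\qquad 0<\lambda,t\le1.\tag{6}$$
We assume neither the barrier property nor exponential convexity.

For $M>0$ define
$$\rho(M)=\inf\{t>0: g(t)\le M\}.$$
Apart from a factor $2$ in the argument, this is the inverse function $\rho$ of [3]. Here it may vanish, because $g$ may be bounded near zero.

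### 2.3 Step size rules

Put $f(\alpha)=\Psi(v(\alpha))-\Psi(v)$, so that $f'(0)=-G^2/2$. Fix $\gamma,\sigma\in(0,1)$.

The *backtracking rule* starts from $\alpha_0=\min\{1,\gamma\alpha_{\max}\}$. It accepts the first of $\alpha_0,\alpha_0/2,\alpha_0/4,\dots$ that satisfies the Armijo condition
$$f(\alpha)\le\sigma\alpha f'(0).\tag{7}$$

A *curvature rule* is any rule that returns a step $\alpha\in(0,\alpha_{\max})$ with $\alpha=1$ or $f'(\alpha)\ge\sigma f'(0)$. Wolfe steps and exact line search are examples.

**Remark 2.1** Exact line search over the feasible steps in $(0,1]$ is well defined without a barrier if $\psi''(1)\le2$. For $\alpha\le1$ the two factors in (3) then have a positive sum. So if $\alpha_{\max}\le1$, every $v_i(\alpha)$ that vanishes at $\alpha_{\max}$ does so with infinite slope, and $f'(\alpha)\to+\infty$.

## 3 Behavior near the boundary

In this section $\psi$ is admissible and the backtracking rule is used. We show that $G$ stays polynomially bounded, even if $\Psi$ is finite on the boundary.

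### 3.1 The coordinates larger than one

Let $P$ denote the norm of the positive part of $\nabla\Psi(v)$.

**Lemma 3.1** *Throughout the algorithm, $\Psi(v)=O(n)$ and $P^2=O(n)$.*

**Proof:** By (5-b), $\psi(1+\lambda u)\le\lambda^2\psi(1+u)$ for $\lambda\ge1$ and $u\ge0$. If $t\ge2$, then $\beta t-1\le2\beta(t-1)$, so $\psi(\beta t)\le4\beta^2\psi(t)$. If $t\le2$, then $\psi(\beta t)\le\max\{\psi(t),\psi(2\beta)\}$. After an update we therefore have $\Psi\le4\beta^2\tau+n\psi(2\beta)$, and inner iterations decrease $\Psi$. Finally, for $t\ge1$,
$$\psi'(t)^2=2\int_1^t\psi'\psi''\le2\psi''(1)\psi(t).\qquad\square$$

### 3.2 The smallest coordinates

In this subsection vectors are sorted, so that $v_1\le\dots\le v_n$. Define
$$g_j(v)=\max\{g(v_j),0\},\qquad F_k(v)=\sum_{j\le k}\psi(\min\{v_j,1\}),\qquad T_k(v)^2=\sum_{j>k}g_j(v)^2.$$
Note that $G^2=T_0^2+P^2$.

**Lemma 3.2** *If $F_k(v)\le F_k(u)$, then $k\,g_k(v)^2\le\sum_{j\le k}g_j(u)^2$.*

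**Proof:** Define $\chi$ by $\chi(g(t)^2)=\psi(t)$ for $0<t\le1$. Then $\chi'(g(t)^2)=1/(2\psi''(t))$. By (5-b), $\chi$ is strictly increasing and concave. Hence
$$k\chi\big(g_k(v)^2\big)\le F_k(v)\le F_k(u)\le k\chi\Big(\frac1k\sum_{j\le k}g_j(u)^2\Big).\qquad\square$$

The next lemma says that $F_k$ can increase only when the remaining coordinates carry a fixed share of the gradient. Put
$$B=2(1-\gamma)^{-2Q}(\sigma^{-3}-1).\tag{8}$$

**Lemma 3.3** *There is a number $H=O(n)$ with the following property. If an inner iteration leads from $v$ to $v^+$, and $F_k(v^+)>F_k(v)$, then*
$$\sum_{j\le k}g_j(v^+)^2\le B\left(T_k(v)^2+H\right).$$

**Proof:** By (7), the function
$$\Psi-F_k=\sum_{j>k}\psi(\min\{v_j,1\})+\sum_{j=1}^n\psi(\max\{v_j,1\})$$
decreases by at least $\frac12\sigma\alpha G^2$.

Let $u$ be the sorted version of $v+\frac\alpha2g(v)$. Sorting preserves coordinatewise inequalities and does not increase Euclidean distances. So $v^+\le u$ and $\|u-v\|\le\frac12\alpha G$. By convexity, the first sum decreases by at most
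$$\sum_{j>k}g_j(v)(u_j-v_j)\le\tfrac12\alpha G\,T_k.$$
By convexity and (4), the second sum decreases by at most $\alpha GP$. Thus $\sigma G\le T_k+2P$.

Using $(a+b)^2\le a^2/\sigma+b^2/(1-\sigma)$ and Lemma 3.1, we obtain
$$\sum_{j\le k}g_j(v)^2\le G^2-T_k^2\le(\sigma^{-3}-1)T_k^2+O(n).$$
Since $\alpha\le\gamma\alpha_{\max}$, we have $v^+\ge(1-\gamma)v$. By (6), this gives $g_j(v^+)\le(1-\gamma)^{-Q}(1+g_j(v))$. Squaring and summing proves the lemma. □

**Theorem 3.4** *Throughout the algorithm, $G=O(n^{(1+B)/2})$.*

**Proof:** Put $S_n=H$ and $S_{k-1}=(1+B/k)S_k$. We show by downward induction on $k$ that $T_k^2+H\le S_k$ holds throughout the algorithm. This is trivial for $k=n$.

Assume it for some $k\ge1$, and let $v$ be any vector that occurs in the algorithm. If $F_k(v)=0$, then $g_k(v)=0$. Suppose $F_k(v)>0$. Initially $F_k=0$, and updates of $\mu$ do not increase $F_k$. Hence, among the inner iterations performed so far, there is a last one that increased $F_k$. Its result $u$ satisfies $F_k(v)\le F_k(u)$. Lemmas 3.2 and 3.3 now give $k\,g_k(v)^2\le BS_k$.

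In both cases $T_{k-1}(v)^2+H\le S_{k-1}$, which completes the induction. Finally,
$$G^2\le S_0+P^2\le H\exp\big(B(1+\log n)\big)+O(n).\qquad\square$$

## 4 A family of hard problems

The problems in this section consist of a large block of identical coordinates and a short chain. The block dominates $\Psi$ and moves the first link of the chain at a speed of order $\sqrt n$. Each link folds this motion and passes it on. We show that the steps keep the complementarity products in the chain so small that the iterates must stop at exponentially many folds. Throughout, $\psi$ is admissible.

### 4.1 Construction

Put $u_0=\gamma/72$. Fix positive integers $\nu$ and $r$, depending only on $\gamma$, such that
$$(1-u_0^2/2)^{\nu/2}\le2^{-8},\qquad \lambda:=(4\cdot8^{2-r})^{1/\nu}\le2^{-17}.\tag{9}$$
In particular $r\ge9$. Let $n=2(m+N)$, with $m>r$, and define
$$\eta=\frac{8^{-r}}m,\qquad R_i=\frac\beta\eta\,8^{\,r+1-i}\quad(i\ge1),\qquad D=\tfrac12\psi'(\beta)\sqrt N,\qquad \omega=\frac{mM}{\sqrt n}.$$
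Thus $R_1=\Theta(m)$. The number $M$, and a number $v_*$, are chosen according to one of two cases.

- **Case A.** The function $g$ is bounded on $(0,1]$, and the backtracking rule or a curvature rule is used. The constant $M\ge1$ bounds $|g|$ on $(0,2\beta]$, and $v_*=0$. We assume $\omega\le\omega_0$.
- **Case B.** The backtracking rule is used, $M=n^{1/4}$ and $v_*=R_mn^{-5}$. We assume $8^m\rho(M)\le n^{-5}$ and $m\omega\le\omega_0$.

Here $\omega_0>0$ is a sufficiently small constant and $n$ is sufficiently large. The constants in the estimates below do not depend on $\omega_0$. In both cases $D=\Theta(\sqrt n)$, and
$$|g(t)|\le M\quad\text{for all positive }t\in[v_*/2,\,2\beta].\tag{10}$$

Write vectors in $\mathbb R^n$ as $(\xi,\zeta)$, with $\xi,\zeta\in\mathbb R^{m+N}$, and put
$$z=\tfrac12(\xi-\zeta),\qquad p=\tfrac12(\xi+\zeta),\qquad J(\xi,\zeta)=(\zeta,\xi).$$
Let $e_i$ be the unit vectors of $\mathbb R^{m+N}$ and let $w=-N^{-1/2}\sum_{i>m}e_i$. Let $U$ be the orthogonal map that permutes
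$$w\mapsto e_1\mapsto e_2\mapsto\dots\mapsto e_m\mapsto w$$
and fixes the orthogonal complement of these vectors.

The subspace $\mathcal L=\{(\xi,\zeta):z=Up\}$ has dimension $n/2$. Any two of its members satisfy $\xi^T\zeta'+\zeta^T\xi'=2(p^Tp'-z^Tz')=0$. Hence $\mathcal L^\perp=J\mathcal L$.

Define a positive vector $\bar x=(\xi,\zeta)$ by $p_i=\sqrt{z_i^2+\beta^2}$ for all $i$, together with
$$z_1=-R_1,\qquad z_{i+1}=p_i-\tfrac78R_i\quad(1\le i<m),\qquad z_i=0\quad(i>m).$$
Our problem is to minimize $(J\bar x)^Tx$ over all $x\ge0$ in $\bar x+\mathcal L$. Its dual slacks lie in $J\bar x+\mathcal L^\perp$. We run the inner iterations with $\mu=1$ from $(\bar x,J\bar x)$, where $v=\beta\mathrm e$.

Substitute $x=\bar x\hat x$ and $s=(J\bar x)\hat s$. Since $\bar x\,(J\bar x)=\beta^2\mathrm e$, this gives a primal-dual pair with feasible point $\hat x=\hat s=\mathrm e$, and $\hat x\hat s/(1-\theta)=xs$. The substitution preserves the search direction, $\alpha_{\max}$ and $f$. So our run is exactly the first outer iteration for a problem of the form in Section 2.1. We may assume that it is finite.

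The solution of (1) is unique. By symmetry, all iterates therefore satisfy $s=Jx$, and the $N$ pairs $(\xi_i,\zeta_i)$ with $i>m$ stay equal. We give this common pair the index $0$. Each $v_i=\sqrt{\xi_i\zeta_i}$ with $1\le i\le m$ occurs twice in $v$, and $v_0$ occurs $2N$ times. System (1) becomes
$$\Delta z_1=-\sqrt N\Delta p_0,\qquad\Delta z_{i+1}=\Delta p_i\quad(1\le i<m),\qquad\Delta z_0=-\Delta p_m/\sqrt N,\tag{11}$$
$$\Delta p_i=\frac{z_i}{p_i}\Delta z_i+\frac{v_ig(v_i)}{2p_i}\qquad(0\le i\le m).\tag{12}$$

Consider a single pair, omit its index, and mark the values after a step of size $\alpha$ by $+$. With $u=\alpha\Delta z/p$ and $a=\alpha g(v)/(2v)$, equation (12) gives
$$\frac{\xi_+}\xi=1+u+\frac{a\zeta}p,\qquad\frac{\zeta_+}\zeta=1-u+\frac{a\xi}p.\tag{13}$$
Consequently
$$\zeta\xi_++\xi\zeta_+=2v^2+\alpha vg(v),\qquad v_+^2=v^2\Big[(1+a)^2-\Big(u-\frac{az}p\Big)^2\Big].\tag{14}$$

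We join consecutive iterates by line segments and call the accumulated step size *time*. Then $z_i$ and $p_i$ are piecewise linear in time. By (11), at all times
$$z_{i+1}-R_{i+1}=p_i-R_i\quad(1\le i<m),\qquad\max\{|z_i|,v_i\}\le p_i\le|z_i|+v_i.\tag{15}$$

**Lemma 4.1** *Let $1\le k\le m$. The following hold at all times.*

*(i) If $|z_k|\le2R_k$, then $|z_1|\le2R_1$, and $p_i\ge R_i/2$ for $1\le i<k$.*

*(ii) For $k\le i\le m$ one has $p_i\le\max\{|z_k|,R_k\}+\sum_{l=k}^iv_l$.*

**Proof:** By (15), $|z_i|-R_i$ is nondecreasing in $i$. Under the hypothesis of (i), it follows that $|z_i|\le2R_i$ for $i\le k$. Hence $p_i=z_{i+1}+\frac78R_i\ge\frac58R_i$ for $i<k$. Part (ii) follows from (15), which implies $|z_{i+1}|\le\max\{p_i,R_i\}$. □

### 4.2 Estimates for the direction and the step size

Call an iterate *regular* if $|z_1|\le2R_1$ and $v_1,\dots,v_m\ge v_*$ hold at that iterate and at all earlier ones. Write $p_{\min}=\min_{1\le i\le m}p_i$.

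**Lemma 4.2** *At a regular iterate, $\Psi>\tau$ and $G=O(\sqrt n)$. Moreover, $|z_0|+|p_0-\beta|=O(m/\sqrt n)$ and $|\Delta z_0|+|\Delta p_0|=O(1)$. For $1\le i\le m$ one has $v_i\le2\beta$ and*
$$\Big|\Delta z_i-D\prod_{1\le l<i}\frac{z_l}{p_l}\Big|\le\frac D4.\tag{16}$$
*The step taken from this iterate satisfies*
$$\alpha\ge\frac{\gamma\,p_{\min}}{12D}.\tag{17}$$

**Proof:** We use induction on the iterates. All earlier iterates have $\Delta z_1\ge3D/4$, so the elapsed time is at most $4R_1/D$. By (4) and (10), $v_i\le\beta+O(\omega)\le2\beta$ for $1\le i\le m$.

Lemma 4.1(ii) gives $p_i\le2R_1+2\beta m\le3R_1$. By (11), $|z_0|$ and $|p_0-\beta|$ are then at most $3R_1/\sqrt N=O(m/\sqrt n)$.

For $i\ge1$ the last term of (12) is at most $M/2$ in absolute value. Hence (11) gives $|\Delta z_0|\le|\Delta p_0|+O(\omega)$. Inserting this in (12) for $i=0$, we find
$$\Delta p_0=-\tfrac12\psi'(\beta)+O(\omega),\qquad\Delta z_0=O(1).$$
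Thus $\Delta z_1=D(1+O(\omega))$, and (16) follows because $mM=O(\omega D)$. We also obtain $G^2=2Ng(v_0)^2+O(mM^2)=O(n)$ and, by (2), $\Psi\ge2N\psi(v_0)>\tau$.

It remains to prove (17). We have $|\Delta z_i|\le2D$, $\psi'(v_i)\le\psi''(1)v_i$ and $p_{\min}/D=O(\omega/M)$. So for every pair, including the pair $0$, both ratios in (13) are at least $1-3\alpha D/p_{\min}$. Thus $\alpha_{\max}\ge2\bar\alpha$, where $\bar\alpha=p_{\min}/(6D)$.

Let $0<\alpha\le\bar\alpha$ and $i\ge1$. Then $v_i/2\le v_i(\alpha)\le2\beta$, so $|g(v_i(\alpha))|\le M$. By concavity and (4),
$$\tfrac12M\ge v_i'(\alpha)\ge\frac{v_i(2\alpha)-v_i(\alpha)}\alpha\ge-3G.$$
The chain therefore contributes $O(mM\sqrt n)=O(\omega n)$ to $f'(\alpha)$. For the pair $0$ we have $v_0(\alpha)=\beta+O(\omega)$ and $v_0'(\alpha)=-\frac12\psi'(\beta)+O(\omega)$. Hence
$$f'(\alpha)=-\tfrac n2\psi'(\beta)^2(1+O(\omega)),\qquad0\le\alpha\le\bar\alpha.$$
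In particular $f'(\alpha)<\sigma f'(0)$ on this interval, and (7) holds there. A curvature rule thus returns $\alpha\ge\bar\alpha$, and the backtracking rule returns $\alpha\ge\gamma\bar\alpha/2$. □

We record two consequences.

- **(S1)** During a step from a regular iterate, each $v_i$ with $i\ge1$ increases at a rate of at most $M/2$.
- **(S2)** Suppose a regular iterate has $v_l\le4\eta p_l$ for $1\le l<i$. Then $|\Delta z_i|\ge D/2$, and $\Delta z_i$ has the sign of $z_1\cdots z_{i-1}$.

The first follows from (4) and (10). The second follows from (16), since $|z_l|/p_l\ge1-16\eta^2$ and $16m\eta^2\le1/4$.

### 4.3 Distance to the boundary

We next show that regularity can be lost only through $z_1$.

**Lemma 4.3** *A step from a regular iterate ends with $v_1,\dots,v_m\ge v_*$.*

**Proof:** Only Case B needs proof. Suppose that the step from a regular iterate at time $\bar t$ takes $v_k$ below $v_*$. We omit the index $k$ and put $c_1=(1-\gamma)g(\frac12)$.

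Consider any step from a regular iterate with $v\le\frac12$. The ratios in (13) are at least $1-\gamma$, and their mean is $1+a$, with $a>0$. So $v_+^2/v^2\ge(1-\gamma)a$. Furthermore,
$$v_+^2/v^2=1+2a+(\xi_+/\xi-1)(\zeta_+/\zeta-1)\ge1+2a-\gamma(|u|+2a).$$
These two inequalities give
$$v_+^2\ge\tfrac12c_1\alpha v,\qquad v_+^2-v^2\ge\alpha v\Big(c_1-\frac{|\Delta z|\,v}p\Big).\tag{18}$$

Call an iterate *balanced* if $|\Delta z|\,v/p\ge c_1/2$. A balanced iterate has $p=O(\sqrt n\,v)$. At time $\bar t$ we have $v<v_*/(1-\gamma)$, and $v$ decreases in the next step. By (18), this iterate is balanced and has $|\Delta z|>c_1$. We assume $\Delta z>c_1$. The other sign is treated by exchanging $\xi$ and $\zeta$.

Let $W$ be the set of iterates in the time interval $[\bar t-T,\bar t]$, where $T=n^3v_*=R_m/n^2$. We claim that
$$\Delta z\ge c_1/2\quad\text{on }W.\tag{19}$$

By Lemma 4.2 and (4), the quantities $z_i,p_i,v_i$ vary on $W$ by $O(\sqrt n\,T)$ if $i\ge1$, and by $O(T)$ if $i=0$. In particular, $v\le\frac12$ and $|z|\le R_m$ on $W$. Lemma 4.1(i) then gives $p_i\ge R_m$ for $1\le i<k$. By (5-c), the derivative of $tg(t)$ is $O(M)$ on $[v_*,2\beta]$. So for $1\le i<k$ the coefficients $z_i/p_i$ and $v_ig(v_i)/(2p_i)$ vary by $O(\sqrt n\,T/R_m)$ and $O(M\sqrt n\,T/R_m)$, respectively.

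Let $Y$ be the value of $\Delta z_k$ that the recursion (11)–(12) produces when $\Delta z_1$ is replaced by
$$D'=-\sqrt N\,\frac{v_0g(v_0)}{2p_0}=\Theta(\sqrt n).$$
The multipliers in this recursion are at most $1$ in absolute value, and its terms are $O(\sqrt n)$. Hence $Y$ varies on $W$ by $O(\sqrt n\,T+mnT/R_m)=O(m/n)$.

With $\Pi=\prod_{1\le l<k}z_l/p_l$ we have $|Y-\Pi D'|\le mM$ and $\Delta z-Y=\Pi(\Delta z_1-D')$. Also $\Delta z_1-D'=-\sqrt N z_0\Delta z_0/p_0=O(m)$. Therefore
$$|\Delta z-Y|=O\big(m(|Y|+mM)/\sqrt n\big)=O(m\omega)(|Y|+1).$$
Since $m\omega\le\omega_0$ and $\Delta z>c_1$ at time $\bar t$, claim (19) follows.

By (13) and (19), $\xi$ is nondecreasing on $W$. Its final value is at most $2p=O(\sqrt n\,v_*)$, so this bound holds on all of $W$. At a balanced iterate of $W$, the inequality $v^2\le2p\xi$ now gives $v=O(nv_*)$, and hence $|z|\le p=O(n^{3/2}v_*)$. At any other iterate of $W$, (18) gives
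$$v_+^2-v^2\ge\tfrac12c_1\alpha v_*.\tag{20}$$
The last iterate of $W$ is balanced, so $v=O(nv_*)$ on all of $W$.

By (19), the time from the first balanced iterate of $W$ to $\bar t$ is $O(n^{3/2}v_*)$. By (20), the earlier steps within $W$ take total time $O(n^2v_*)$. The first iterate of $W$ is not the starting point, where $v=\beta$. Its predecessor has $v_*\le v=O(nv_*)$, because a step multiplies $v$ by at least $1-\gamma$. By the first inequality in (18), the step from this predecessor has size $O(n^2v_*)$.

The predecessor thus lies within time $O(n^2v_*)<T$ of $\bar t$. So it belongs to $W$, which is a contradiction. □

### 4.4 The doubling argument

We say that a regular iterate has *level $j$* if, with $h=j+r$,
$$-2R_j\le z_j\le-\tfrac78R_j,\qquad\Delta z_j>0,\qquad v_i\le\eta\big(2R_{\min\{i,h\}}-R_h\big)\quad(1\le i\le m).$$
The starting point has level $1$, because $\eta R_{1+r}=\beta$.

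**Lemma 4.4** *Suppose an iterate has level $j$, where $j+r\le m$. Then there are two iterates of level $j+2$, one with $z_j<0$ and one with $z_j>0$. At both of them $z_1,\dots,z_{j-1}$ have the same signs as at the given iterate.*

**Proof:** Put $k=j+2$, $h=j+r$ and $\phi=MR_j/D$. Then
$$\phi=O(\omega)\,\eta R_{h+2}.\tag{21}$$

*Step 1: the motion of $z_j$.* Let $I$ be the time interval from the given iterate until $z_j$ first equals $R_j$. We show by induction that the iterates in $I$ are regular and have $\Delta z_j\ge D/2$.

As long as this holds, the time spent in $I$ is at most $6R_j/D$. By (S1), each $v_i$ increases by at most $3\phi$ over any part of this time. By (21),
$$v_i\le2\eta R_{\min\{i,h\}},\qquad1\le i\le m.\tag{22}$$
Lemma 4.1(i) gives $|z_1|\le2R_1$, and $v_i\le4\eta p_i$ for $i<j$. Hence $z_1,\dots,z_{j-1}$ do not vanish, and they keep their signs. By Lemma 4.3 and (S2), the next iterate in $I$ is regular and has $\Delta z_j\ge D/2$.

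The run cannot stop at a regular iterate, so $z_j$ does reach $R_j$. Thus (22) holds on all of $I$. In particular,
$$\sum_{l=k}^mv_l\le2m\eta R_k\le R_h.\tag{23}$$

*Step 2: two approaches.* Let $I'$ be either of the two subintervals of $I$ on which $z_j$ increases from $\pm\frac78R_j$ to $\pm\frac78R_j+R_{j+1}$. It suffices to find an iterate of level $k$ in $I'$.

By (15), $z_{j+1}$ exceeds $|z_j|-\frac78R_j$ by an amount in $[0,v_j]$, and $z_k=p_{j+1}-7R_k$. At the beginning of $I'$ this gives $z_k\le v_j+v_{j+1}-7R_k<-2R_k$. At its end it gives $z_k\ge R_k-v_j>0$.

Whenever $|z_k|\le2R_k$ in $I'$, we have $|z_{j+1}|\ge5R_k-v_{j+1}>v_j$. Then $z_{j+1}$ has the sign of $z_j$. At such an iterate, Lemma 4.1(i), (22) and (S2) show that $\Delta z_k$ has the sign of $\Delta z_j$, which is positive.

Put $d=-z_k-R_k$, and let $t_1$ be the first time in $I'$ at which $d=R_k$. From then on $d$ decreases strictly until it reaches $-R_k$, which happens in $I'$. Let $t_2$ and $t_3$ be the times in this descent at which $d=R_h$ and $d=-3R_h$. During the descent, induction on $i$ in (15), together with (23), gives
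$$d+R_i\le z_i\le d+R_i+R_h\qquad\text{if }i>k\text{ and }d\ge-R_{i-1}.\tag{24}$$
If $d\ge0$, the same bounds hold for $p_i$, for all $i\ge k$.

*Step 3: there is an iterate in $(t_2,t_3)$.* By (24), $z_h>0$ at time $t_2$ and $z_h\le-R_h$ at time $t_3$. Suppose both times belong to one step. Since $z_h$ is linear during this step, it is positive at the start, where therefore $\xi_h\ge v_h$.

Apply the first identity in (14) to the part of the step up to $t_3$. Its size $\alpha$ satisfies $\alpha M\le6\phi$, so
$$-z_h(t_3)\le\tfrac12\zeta_h(t_3)\le2\eta R_h+3\phi<R_h.$$
This is a contradiction.

Let $t^*$ be the time of the first iterate in $(t_2,t_3)$. This iterate is regular, and it has $-2R_k\le z_k\le-\frac78R_k$ and $\Delta z_k>0$. For $i\le h$, (21) shows that it has
$$v_i\le\eta(2R_i-R_h)+3\phi\le\eta(2R_i-R_{h+2}).$$
So it has level $k$, provided that $v_i(t^*)\le\eta R_{h+2}$ for all $i>h$.

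*Step 4: decrease of the remaining products.* Fix $i>h$. By (21), it is enough to prove
$$v_i(t^*)\le2^{-8}\cdot2\eta R_h+O(\phi),\tag{25}$$
because the first term on the right equals $\frac12\eta R_{h+2}$.

Suppose first that $(t_1,t_2]$ contains at least $\nu$ iterates. Each of them has $R_h\le d\le R_k$. By Lemma 4.1(i), (22) and (24), each also has $p_{\min}\ge d$, $p_i\le3d$, and $v_l\le4\eta p_l$ for $1\le l\le m$. By (17) and (S2), the following step has
$$|u|=\frac{\alpha|\Delta z_i|}{p_i}\ge\frac\gamma{72}=u_0.$$
If $|a|>u_0^2/16$ in one of these steps, then $v_i=O(\alpha M)=O(\phi)$ at its start, and (25) follows from (S1). Otherwise (14) shows that each of these steps multiplies $v_i^2$ by at most $1-u_0^2/2$. The last of them ends at $t^*$, so (25) follows from (9) and (22).

Now suppose that $(t_1,t_2]$ contains fewer than $\nu$ iterates. By (24), $p_i(t_1)\ge R_k$ and $|z_h(t^*)|\le3R_h$. Lemma 4.1(ii) and (23) give $p_i(t^*)\le4R_h$. So $p_i$ is multiplied by at most $4\cdot8^{2-r}$ along at most $\nu$ linear pieces. Hence some step has $p_+\le\lambda p$ for the pair $i$. This also holds if the piece in question is only the final part of a step, because $p_i$ is linear on the whole step.

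For that step, use
$$2p\min\{\xi_+,\zeta_+\}\le\zeta\xi_++\xi\zeta_+,\qquad\max\{\xi_+,\zeta_+\}\le2p_+.$$
With (14), these give
$$v_+^2\le\frac{p_+}p\,(2v^2+\alpha vM)\le2\lambda(v+2\phi)^2.$$
Now (25) follows from (9), (22) and (S1). □

**Theorem 4.5** *In Cases A and B, the first outer iteration contains at least $2^{(m-r)/2}$ inner iterations.*

**Proof:** Apply Lemma 4.4 at the levels $1,3,\dots,2l-1$, where $l=\lfloor(m-r+1)/2\rfloor$. All $2^l$ sign patterns of $(z_1,z_3,\dots,z_{2l-1})$ occur at regular iterates. By Lemma 4.2, each regular iterate starts an inner iteration. □

## 5 Iteration bounds

In this section $\psi$ is admissible, $\theta,\gamma,\sigma\in(0,1)$ are fixed, and $\tau$ satisfies (2).

**Theorem 5.1** *Suppose $\psi'$ is unbounded near zero and the backtracking rule is used. Let $\Gamma=Cn^{(1+B)/2}$, where $B$ is given by (8) and $C$ is a sufficiently large constant. Then*
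$$K(n)=O\Big(\frac{n\,\Gamma}{\rho(\Gamma)}\Big).$$
*If $\inf\psi''>0$, the factor $n$ may be replaced by $\log n$.*

**Proof:** By Theorem 3.4 we have $G\le\Gamma$, and we may assume $\Gamma\ge1$. Hence all $v_i\ge\rho:=\rho(\Gamma)>0$.

Let $\alpha\le\gamma\rho/(2\Gamma)$. Since $\|d_x\|,\|d_s\|\le\Gamma$, we have $\alpha\le\alpha_0$ and $v(\alpha)\ge\frac12\rho\,\mathrm e$. By (3),
$$0\le v+\tfrac\alpha2g(v)-v(\alpha)\le\frac{\alpha^2(d_x-d_s)^2}{4\rho}.$$
Using $\|d_x-d_s\|=G$, Taylor's theorem and (4), we obtain
$$f(\alpha)\le-\frac\alpha2G^2+\alpha^2G^2\Big(\frac\Gamma{4\rho}+\frac12\psi''(\rho/2)\Big).$$
By (5-c) and (6), $\psi''(\rho/2)=O(\Gamma/\rho)$. So the accepted step has size $\Omega(\rho/\Gamma)$, and it decreases $\Psi$ by $\Omega(G^2\rho/\Gamma)$.

If some $v_i\ge2$, then $G\ge\psi'(2)$. Otherwise, the identity $\psi'(t)^2=2\int_1^t\psi'\psi''$ gives $G^2\ge2\psi''(2)\Psi$. Thus $G=\Omega(1)$ as long as $\Psi>\tau$, and the first bound follows from Lemma 3.1.

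If $\inf\psi''>0$, the same identity gives $G^2=\Omega(\Psi)$. Then $\Psi$ decreases geometrically, which yields the second bound. □

**Theorem 5.2** *The following hold for all sufficiently large even $n$.*

*(a) If $\psi'$ is bounded near zero, there is a problem with $n$ variables whose first outer iteration takes $2^{\Omega(\sqrt n)}$ inner iterations. This holds for the backtracking rule and for every curvature rule.*

*(b) With the backtracking rule,*
$$K(n)\ge\min\Big\{2^{\Omega(n^{1/8})},\ \frac1{n\,\rho(n^{1/4})^{1/6}}\Big\},$$
*where $1/0=\infty$.*

**Proof:** For (a), apply Theorem 4.5 in Case A with $m=\lfloor\omega_0\sqrt n/M\rfloor$.

For (b), write $\rho=\rho(n^{1/4})$. Let $m$ be the largest integer with $m\le\sqrt{\omega_0}\,n^{1/8}$ and $8^m\rho\le n^{-5}$. If $m>r$, then Case B applies and gives $K(n)\ge2^{(m-r)/2}$. If $m\le r$, this inequality holds too, since $K(n)\ge1$ by (2). By maximality, either $m=\Omega(n^{1/8})$ or $2^{m/2}=\Omega(n^{-5/6}\rho^{-1/6})$. □

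Together the two theorems answer the question of the introduction.

**Theorem 5.3** *For an admissible kernel function and the backtracking rule, the following statements are equivalent:*

*(i) $K(n)$ is bounded by a polynomial in $n$;*

*(ii) there is a $q>0$ such that $|\psi'(t)|\ge t^{-q}$ for all sufficiently small $t>0$.*

**Proof:** Under (ii), $\rho(M)\ge M^{-1/q}$ for large $M$. Then Theorem 5.1 gives (i).

Suppose that (ii) fails, and fix $q>0$. There are arbitrarily small $t$ with $g(t)<t^{-q}$. For such a $t$, let $n$ be the least even integer with $n\ge t^{-4q}$. Then $\rho(n^{1/4})\le t\le(n/2)^{-1/(4q)}$. By Theorem 5.2(b),
$$K(n)\ge n^{-1}(n/2)^{1/(24q)}$$
for arbitrarily large $n$. Since $q$ was arbitrary, (i) fails. □

For comparison, exponential convexity says that $t\psi'(t)$ is nondecreasing. It therefore forces $|\psi'(t)|=\Omega(1/t)$ near zero, and with it the barrier property. Theorem 5.3 shows that, in the admissible class, any positive power of $1/t$ is enough.

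## 6 Application to specific kernel functions

### 6.1 Polynomial methods without a barrier

For $0<q<1$ let
$$\psi_q(t)=\frac{t^2-1}2-\frac{t^{1-q}-1}{1-q}.$$
This is the third kernel function of [3], with its parameter outside the range $q>1$ considered there. It is admissible with $Q=2$. It is not exponentially convex, and $\psi_q(0)=\frac1{1-q}-\frac12$ is finite. For $\tau=\Theta(n)$, the inequality $\Psi(v)\le\tau$ even allows a fixed fraction of the coordinates of $v$ to vanish.

We have $(1+M)^{-1/q}\le\rho(M)\le M^{-1/q}$. For the backtracking rule, Theorems 5.1 and 5.2 therefore give
$$K(n)=O\Big(n^{(1+B)\frac{q+1}{2q}}\log n\Big),\qquad K(n)\ge n^{\frac1{24q}-1}\quad\text{for large even }n.$$
Here $B$ does not depend on $q$, and $B\to0$ as $\sigma\to1$. So the degree of the polynomial is of exact order $1/q$ as $q\downarrow0$.

### 6.2 A barrier that does not give a polynomial method

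**Theorem 6.1** *There is an admissible $\psi_*\in C^\infty(0,\infty)$ with $\psi_*'''<0$ and*
$$\lim_{t\downarrow0}\psi_*(t)=\lim_{t\to\infty}\psi_*(t)=\infty,$$
*for which the backtracking rule has $K(n)\ge2^{\Omega(n^{1/8})}$ for infinitely many $n$.*

**Proof:** Put $a_1=\frac12$ and $b_k=\exp(-1/a_k)$. Choose even integers $n_1<n_2<\dots$, and the remaining $a_k$, recursively so that
$$n_k^{1/4}\ge3+\sum_{i\le k}\frac{a_i}{b_i},\qquad a_{k+1}=2^{-n_k}.$$
Then $\sum_{i\ge k}a_i\le2a_k$ for all $k$. Define
$$\psi_*(t)=\frac{(t-1)^2}2+\sum_{k\ge1}a_k\Big(\frac{t-1}{1+b_k}-\log\frac{t+b_k}{1+b_k}\Big).$$
The series and all its derivatives converge locally uniformly on $(0,\infty)$. Condition (5-a) is clear. Since $\psi_*''(t)=1+\sum_ka_k(t+b_k)^{-2}$, we have (5-b) and $\psi_*'''<0$. For $t\le1$,
$$t\psi_*''(t)\le1+\sum_k\frac{a_k}{t+b_k}\le2+g(t),$$
which gives (5-c).

All terms of the series are nonnegative, so $\psi_*(t)\to\infty$ as $t\to\infty$. At $t=0$ the $k$-th term is at least $a_k(\log(1/b_k)-1)\ge\frac12$. This proves the barrier property.

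Finally, for $t\ge a_{k+1}$,
$$g(t)\le1+\sum_{i\le k}\frac{a_i}{b_i}+\frac{2a_{k+1}}t\le n_k^{1/4}.$$
Thus $\rho(n_k^{1/4})\le2^{-n_k}$, and Theorem 5.2(b) applies with $n=n_k$. □

### 6.3 Complexity results

Table 1 collects these results and adds three more admissible kernel functions. The entropy kernel $t\log t-t+1$ has $\rho(M)=e^{-M}$, so Theorem 5.2(b) applies to it. The kernel $(t-1)^2$ of Darvay's direction [6] has a bounded derivative near zero. So does the finite kernel of [2] when its parameter $\kappa>0$ is fixed. Theorem 5.2(a) applies to both. In particular, under these step size rules, the parameter in [2] cannot be kept constant as $n$ grows.

| kernel function | barrier property | $K(n)$ | step size rule |
|---|---|---|---|
| $\psi_q$, $0<q<1$ | no | $O\big(n^{(1+B)(q+1)/(2q)}\log n\big)$ | backtracking |
| $\psi_*$ | yes | $\ge2^{\Omega(n^{1/8})}$ for infinitely many $n$ | backtracking |
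| $t\log t-t+1$ | no | $\ge2^{\Omega(n^{1/8})}$ | backtracking |
| $(t-1)^2$ | no | $\ge2^{\Omega(\sqrt n)}$ | backtracking or curvature |
| $\frac{t^2-1}2+\frac{e^{\kappa(1-t)}-1}\kappa$ | no | $\ge2^{\Omega(\sqrt n)}$ | backtracking or curvature |

Table 1: Inner iterations per barrier update. The last three bounds hold for all large even $n$.

## 7 Concluding Remarks

For admissible kernel functions and backtracking line search, polynomial complexity of the large-update method is decided by the inverse function $\rho$: it must decay at most polynomially. Whether $\psi$ is finite at zero does not decide it. The results enlarge the class of polynomial methods and locate its limit. They do not improve the $O(\sqrt n\,(\log n)\log\frac n\varepsilon)$ bound of [3, 13]. The lower bounds concern the stated line searches, and are compatible with polynomial short-step methods that use the same directions.

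Several questions remain open. Our upper bound uses both the Armijo condition and the fixed fraction $\gamma$, and we do not know whether $\psi_q$, $0<q<1$, gives a polynomial method with exact line search. The constant $B$ is large for the small values of $\sigma$ used in practice, and it is unclear whether the exponent must depend on $\sigma$ at all. Finally, it would be of interest to remove condition (5-c) from Theorem 5.3.
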